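\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{la}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{alg}[theorem]{Algorithm}

\title[The Worst Case of the Penalty Iteration]{The Penalty Iteration for Discrete HJB Equations Can Be Exponentially Slower than Policy Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The penalty method of Witte and Reisinger solves a discrete Hamilton-Jacobi-Bellman (HJB) equation by a Newton-type iteration, whose step count was observed to depend neither on the mesh width $h$ nor on the penalty parameter $\rho$. We show that this fails in the worst case once there are three controls.
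In the four-control pricing model for which the observation was made, bounded but discontinuous and grid-dependent payoffs force $\Omega(\min\{\rho^{1/4},h^{-1/5}\})$ iterations in one time step, where policy iteration needs at most two.
For one-factor schemes with uncontrolled volatility, bounded variable coefficients, three controls and a fixed time step, halving the error takes $\Theta(\rho)$ iterations in the worst case over all grids.
For three pentadiagonal $N\times N$ matrices arbitrarily close to the identity, and $\rho$ exponentially large in $N$, the iteration can take $2^{N/6+1}-1$ steps, against $O(N)$ for policy iteration. Rescaling one control and changing the unpenalised one reverses the roles.
We also show that one extra penalty term, which leaves the penalised solution unchanged, gives a convergence rate independent of $\rho$ and $N$ for these one-factor schemes and for all systems with a fixed discount factor.
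\bigskip

\noindent\textit{Key Words:} HJB Equation, Penalty Method, Policy Iteration, Semi-Smooth Newton Method, Iteration Complexity\bigskip

\noindent\textit{2020 Mathematics Subject Classification:} 65K15, 65M22, 90C40, 91G60
\end{abstract}

\maketitle

\section*{Introduction}

Each step of an implicit monotone scheme for an HJB equation requires the solution of a system $\min_s(A_sx-b_s)=0$. The standard solver is policy iteration \cite{BMZ,FL}. Witte and Reisinger \cite{WR} proposed an alternative which extends the American option method of \cite{FV}: keep the equation of one base control $s_0$, penalise the violation of all other constraints with intensity $\rho$, and apply a Newton-type iteration. They proved a penalisation error of $O(1/\rho)$ and finite termination, the latter by counting all possible linear systems. Their experiments never needed more than four iterations, whatever the grid and the penalty parameter, and they left open which of the two solvers is faster in general. Similar insensitivity to $\rho$ is reported for switching systems in \cite{RZ}. The issue is central to the method, since accuracy is obtained by making $\rho$ large.\bigskip

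Much more is known about policy iteration. For a fixed discount factor and a fixed number of controls, it terminates in $O(N)$ steps \cite{Scherrer}, a bound which sharpens those of \cite{Ye,HMZ}. Exponential examples \cite{Fearnley,HDJ,ZY} therefore need discount factors tending to one, or no discounting. For American options, the available comparison favours penalisation: policy iteration can need a number of steps proportional to the number of grid points, whereas the penalty iteration has a continuous limit (cf.\,\cite{RW}).\bigskip

In this paper, we determine how slow the penalty iteration can be. With three controls, it can need a number of steps proportional to $\rho$ on a uniformly parabolic one-factor problem. For large $\rho$, it can need exponentially many steps at any fixed discount factor, however small. On these same problems, policy iteration is fast.

The cause is that a row returns to the base control only if no other constraint is violated. Two poor controls which are nearly tied can thus take turns and shut out a much better base control. We arrange for the rows that escape this state to supply the oscillation that keeps the other rows in it. The idea of delaying a valuable switch by a stream of minor ones, and of building a binary counter from such delays, is due to Friedmann \cite{Friedmann} and Fearnley \cite{Fearnley}. Here, the delay is created by the penalty itself and needs no long horizon.

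The remedy is to penalise the base control as well. Penalties involving the most violated of all controls appear in \cite{WR2} and \cite[Problem 4.1]{RW}. We show that, for the sum penalty of \cite{WR}, the presence of this one term decides between linear and exponential complexity at a fixed discount factor.

\subsection*{Structure of this Paper}
We give the upper bounds first and then three constructions.\medskip

\paragraph{\it Section \ref{S1}} We state the problems, the penalty iteration and its completed version with the extra term.\medskip

\paragraph{\it Section \ref{S2}} We prove convergence rates for discounted and for one-factor systems, and a termination bound for the completed iteration on discounted systems.\medskip

\paragraph{\it Section \ref{S3}} We show that the iteration count is unbounded in the pricing model of \cite{WR} if the payoff is suitably chosen.\medskip

\paragraph{\it Section \ref{S4}} Allowing variable coefficients, we match the linear dependence on $\rho$ of the upper bound.\medskip

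\paragraph{\it Section \ref{S5}} We separate the penalty iteration from policy iteration exponentially, in both directions.

\section{Problem Formulation}\label{S1}

Inequalities and minima of vectors are taken componentwise, and $\|\cdot\|$ is the maximum norm. Let $\mathbb{S}$ be a set of $m\geq2$ controls. For $s\in\mathbb{S}$, let $F_s(x):=A_sx-b_s$, where $A_s\in\mathbb{R}^{N\times N}$ has non-positive off-diagonal entries and positive row sums. A \emph{mixture} is a matrix whose $i$-th row is, for each $i$, a convex combination of the $i$-th rows of the $A_s$. Every mixture has a non-negative inverse.

\begin{prob}\label{P1}
Find $x^*\in\mathbb{R}^N$ with $\min\{F_s(x^*):s\in\mathbb{S}\}=0$.
\end{prob}

\begin{prob}\label{P2}
Given $s_0\in\mathbb{S}$ and $\rho>0$, find $x_\rho\in\mathbb{R}^N$ with
\begin{equation}\label{Pen}
F_{s_0}(x_\rho)+\rho\sum_{s\neq s_0}\min\{F_s(x_\rho),0\}=0.
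\end{equation}
\end{prob}

Both problems have unique solutions \cite{WR}. Equation \eqref{Pen} implies $F_{s_0}(x_\rho)\geq0$, and it still does so if the term $s=s_0$ is added to the sum. Hence, adding that term does not change the solution. It does change the Newton-type iteration.

\begin{alg}\label{Alg}
Let $\mathbb{T}=\mathbb{S}\setminus\{s_0\}$ (the \emph{penalty iteration} of \cite{WR}) or $\mathbb{T}=\mathbb{S}$ (the \emph{completed iteration}). Given $x^t$, set $T^t_i:=\{s\in\mathbb{T}:F_s(x^t)_i<0\}$ and obtain $x^{t+1}$ from
\[
F_{s_0}(x^{t+1})_i+\rho\sum_{s\in T_i^t}F_s(x^{t+1})_i=0,\qquad 1\leq i\leq N.
\]
\end{alg}

Policy iteration instead imposes $F_s(x^{t+1})_i=0$ for a control $s$ minimising $F_s(x^t)_i$. An iteration \emph{terminates after $t$ steps} if $x^t$ is its first iterate equal to $x_\rho$ (or to $x^*$, for policy iteration).

It is convenient to express the update through the gains $g_s:=F_{s_0}-F_s$. Fix a row $i$, let $t\geq1$ and write $T=T_i^{t-1}$. Evaluating everything at $x^t$ in row $i$, we have
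\begin{equation}\label{Rule}
F_{s_0}=\bar g:=\frac{\rho}{1+\rho|T|}\sum_{s\in T}g_s,\qquad T^t_i=\{s\in\mathbb{T}:g_s>\bar g\}.
\end{equation}

On a grid of width $h$, we write $D$ and $D^2$ for the usual three-point central difference quotients of first and second order.

\begin{definition}\label{Classes}
A system is \emph{$\gamma$-discounted}, $0<\gamma<1$, if $A_s=I-Q_s$ with $Q_s\geq0$ and $\|Q_s\|\leq\gamma$ for all $s$. It is a \emph{one-factor system} with time step $k\in(0,1]$ if $h=1/(N+1)$, $x_0=x_{N+1}=0$, and
\[
(A_sx)_i=x_i-k\big((D^2x)_i+\mu_{s,i}(Dx)_i-r_{s,i}x_i\big),\qquad b_s=V+kf_s,
\]
where $|\mu_{s,i}|\leq1$ and $0\leq r_{s,i}\leq2$.
\end{definition}

A one-factor system is an implicit Euler step from the previous value $V$, with controlled drift, interest rate and running reward.

\section{Upper Bounds on the Number of Iterations}\label{S2}

For a family $T=(T_i)$ of subsets of $\mathbb{S}$, put
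\[
U_T(x)_i:=F_{s_0}(x)_i+\rho\sum_{s\in T_i}F_s(x)_i,\qquad F_T(x)_i:=\frac{U_T(x)_i}{1+\rho|T_i|}.
\]
The matrix $A_T$ of $F_T$ is a mixture. Let $R_i:=\{s:F_s(x_\rho)_i<0\}$ and $e^t:=x_\rho-x^t$. Since $U_R(x_\rho)=0$,
\begin{equation}\label{Gap}
F_T(x_\rho)_i=\frac{\rho}{1+\rho|T_i|}\sum_{s\in T_i\triangle R_i}|F_s(x_\rho)_i|\geq0.
\end{equation}
For $t\geq1$ and $T=T^{t-1}$, we have $A_Te^t=F_T(x_\rho)$, and so $e^t\geq0$.

\begin{la}\label{Gain}
For $t\geq1$, we have $F_{T^t}(x^t)\leq\lambda\min\{F_R(x^t),0\}$, where
\[
\lambda=\begin{cases}
1&\text{for the penalty iteration with $m=2$,}\\
1/(1+(m-1)\rho)&\text{for the penalty iteration with $m\geq3$,}\\
1/m&\text{for the completed iteration.}
\end{cases}
\]
\end{la}
\begin{proof}
We fix a row, drop its index and evaluate at $x^t$. The set $T=T^t$ minimises $U_T$ over the subsets of $\mathbb{T}$. In particular, $U_T\leq U_{T^{t-1}}=0$, so we may assume $F_R<0$. From $U_T\leq U_R$, we get
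\[
F_T\leq\frac{1+\rho|R|}{1+\rho|T|}\,F_R.
\]
This proves the second case, and also the third if $R\neq\emptyset$. If $R=\emptyset$ in the third case, we use $U_T\leq U_{\{s_0\}}=(1+\rho)F_R$ instead. In the first case, $\mathbb{T}$ has only two subsets, and both $T$ and $R$ differ from $T^{t-1}$, so $T=R$.
\end{proof}

\begin{la}\label{Comp}
There is an absolute constant $K_0$ such that $A^{-1}\leq K_0\tilde A^{-1}$ entrywise for any two mixtures $A$, $\tilde A$ of a one-factor system.
\end{la}
\begin{proof}
The mixture $A$ has the form in Definition \ref{Classes}, with some $\mu_i$ and $r_i$. Define $\psi_0=\psi_1=1$ and
\[
(1+\mu_ih/2)(\psi_{i+1}-\psi_i)=(1-\mu_ih/2)(\psi_i-\psi_{i-1})+h^2r_i\psi_i,
\]
so that $D^2\psi+\mu D\psi-r\psi=0$. The sequence $\psi$ is non-decreasing, and $p_i:=\psi_{i+1}/\psi_i-1$ satisfies $p_i\leq(1+2h)p_{i-1}+4h^2$. Thus $p_i=O(h)$ and $1\leq\psi_i=O(1)$.

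With $\Psi=\operatorname{diag}(\psi_i)$, the sub- and superdiagonal entries of $\Psi^{-1}A\Psi$ are $-kh^{-2}e^{O(h)}$. Its row sums equal $1$, plus a term $kh^{-2}e^{O(h)}$ for each adjacent boundary. All these quantities agree, up to factors $e^{O(h)}$, with those obtained from $\tilde A$. By the matrix tree theorem \cite{Chaiken}, the determinant and the cofactors are polynomials of degree at most $N$, with non-negative coefficients, in the row sums and the moduli of the off-diagonal entries (cf.\,\cite{AXY} for perturbation bounds of this kind). As $Nh<1$, the claim follows from Cramer's rule.
\end{proof}

\begin{theorem}\label{Rate}
Let $K=1/(1-\gamma)$ for a $\gamma$-discounted system and $K=K_0$ for a one-factor system. With $\lambda$ as in Lemma \ref{Gain},
\[
\|e^{t+1}\|\leq(1-\lambda/K)\|e^t\|,\qquad t\geq1.
\]
The same holds for policy iteration, with $\lambda=1$ and $x^*$ in place of $x_\rho$.
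\end{theorem}
\begin{proof}
Let $z:=-F_{T^t}(x^t)\geq0$. Then $e^t-e^{t+1}=A_{T^t}^{-1}z$, and Lemma \ref{Gain} gives $z\geq\lambda A_Re^t$. In the discounted case, $A_{T^t}^{-1}z\geq z$, and hence
\[
0\leq e^{t+1}\leq(1-\lambda)e^t+\lambda(I-A_R)e^t.
\]
In the one-factor case, $A_{T^t}^{-1}z\geq K_0^{-1}A_R^{-1}z\geq\lambda e^t/K_0$. For policy iteration, take $T^t$ to be the selected policy and $R$ an optimal one. The inequality of Lemma \ref{Gain} then holds with $\lambda=1$.
\end{proof}

The next proof adapts the elimination argument of \cite{Ye,HMZ,Scherrer}.

\begin{theorem}\label{Term}
For a $\gamma$-discounted system, any $\rho>0$ and any $x^0$, the completed iteration terminates after at most
\[
1+(m+1)N\Big(1+\frac{m}{1-\gamma}\log\frac{m^2}{1-\gamma}\Big)
\]
steps.
\end{theorem}
\begin{proof}
Let $t\geq1$ with $e^t\neq0$, and put $T=T^{t-1}$ and $a^t:=A_Te^t=F_T(x_\rho)$. We have $(1-\gamma)\|e^t\|\leq\|a^t\|\leq\|e^t\|$. Choose a row $i$ with $a^t_i=\|a^t\|$. Label the time $t$ by $(i,\emptyset)$ if $T_i=\emptyset$. Otherwise, label it by $(i,s)$, where $s$ gives the largest term in \eqref{Gap}.

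If $t'>t$ has the same label, then $a^{t'}_i\geq a^t_i/m^2$. Indeed, the sum in \eqref{Gap} has at most $m$ terms, and its prefactor varies by at most a factor $m$ among non-empty sets. Hence $\|e^{t'}\|\geq(1-\gamma)\|e^t\|/m^2$, and Theorem \ref{Rate} gives $t'-t\leq\frac{m}{1-\gamma}\log\frac{m^2}{1-\gamma}$. There are $(m+1)N$ labels.
\end{proof}

\section{Example: Option Pricing with Funding Costs}\label{S3}

We consider the model of \cite[Section 4.1]{WR}, with borrowing rate $r_b$, lending rate $r_l$ and stock borrowing fee $r_f$. We assume $\sigma^2\geq r_b>r_l\geq r_f>0$ and write $\Delta:=r_b-r_l$. The four controls $(r,q)$ are
\[
0:(r_l,0),\qquad +:(r_b,0),\qquad -:(r_l,r_f),\qquad *:(r_b,\Delta+r_f),
\]
and we take $s_0=0$. On the grid $S_i=ih$, $0\leq i\leq N+1$, of $[0,S_{max}]$, one implicit step from the payoff $P$ gives, at the interior nodes,
\[
F_s(x)=\frac{x-P}{k}-\tfrac12\sigma^2S^2D^2x-(r-q)SDx+rx.
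\]
The gains are
\[
g_+=-\Delta(x-SDx),\qquad g_-=-r_fSDx,\qquad g_*=g_--\Delta x.
\]
We put $\Phi(x):=g_+-g_-=(\Delta+r_f)SDx-\Delta x$ and
\[
\bar S:=S_{max}/2,\qquad G:=r_f\bar S,\qquad w(S):=S+G/\Delta.
\]
Then $\Phi(w)=r_f(S-\bar S)$, and $g_\pm(w)=-G$ at $\bar S$. Our payoffs are
\begin{equation}\label{Payoff}
P=S+(1+kr_l)G/\Delta+k\varphi,
\end{equation}
with $\varphi$ supported in a small window $W=[\bar S-d,\bar S+d]$, $d\geq h$. The two boundary rows read $x=w$ for every control, which amounts to discounting the cash part of $P$. In this section, constants may depend on $k$ and the model parameters, and on nothing else.

We have $F_0(x)=\mathcal{L}(x-w)-\varphi$, where $\mathcal{L}$ is the linear part of $F_0$. Let $\Gamma$ be the inverse of $\mathcal{L}$ with zero boundary values.

\begin{la}\label{Green}
There are numbers $\kappa_L$, $\kappa_R$, lying between positive constants, such that the following holds for small $d$ and $S_j\in W$. At all interior nodes, $0\leq\Gamma_{ij}\leq Ch$ and $|(D\Gamma_{\cdot j})_i|\leq Ch$. For $S_i\in W$, we have $\Gamma_{ij}\geq h/C$ and
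\[
\Phi(\Gamma_{\cdot j})_i=\begin{cases}h(\kappa_R+O(d))&\text{if $i<j$,}\\-h(\kappa_L+O(d))&\text{if $i>j$.}\end{cases}
\]
\end{la}
\begin{proof}
With $\alpha_i^\pm:=(\sigma^2i^2\pm r_li)/2$ and $z_i:=y_{i+1}-y_i$, the equation $\mathcal{L}y=0$ reads
\[
\alpha_i^+z_i-\alpha_i^-z_{i-1}=(r_l+1/k)y_i.
\]
Let $u$ and $v$ be the solutions with $u_{N+1}=0$ and $v_0=0$ which equal $1$ at a node $i_0$ nearest to $\bar S$. They are positive in the interior, $u$ is decreasing and $v$ is increasing. From $\frac12\sigma^2S^2D^2u=(r_l+1/k)u-r_lSDu$, we see that $u$ is convex. For $v$, the recursion also holds at $i=0$, and subtracting consecutive equations yields
\[
\alpha^+_{i+1}(z_{i+1}-z_i)=\alpha_i^-(z_i-z_{i-1})+z_i/k.
\]
Thus $v$ is convex as well, and $SDv\geq v$.

On $[\bar S/2,3\bar S/2]$, both functions satisfy $|D^2y|\leq C(|y|+|Dy|)$. By the discrete Gronwall inequality, a large slope at $i_0$ would persist, up to a factor two, over a fixed distance. This is impossible, since $0\leq v\leq1$ to the left of $i_0$ and $0\leq u\leq1$ to its right. Hence the slopes at $i_0$ are bounded, and so are $u$, $v$ and their first and second difference quotients on that interval. It follows that
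\[
\Gamma_{ij}=\frac{v_{\min\{i,j\}}u_{\max\{i,j\}}}{\alpha_j^+(v_{j+1}u_j-v_ju_{j+1})}=h(\kappa+O(d))\,v_{\min\{i,j\}}u_{\max\{i,j\}},
\]
with $\kappa$ between positive constants. The bounds on $\Gamma$ follow from monotonicity and convexity. Finally, take $\kappa_R:=\kappa\Phi(v)_{i_0}\geq\kappa r_f$ and $\kappa_L:=-\kappa\Phi(u)_{i_0}\geq\kappa\Delta$.
\end{proof}

\begin{la}\label{Apriori}
Let $\varphi=O(1)$ and let $d$ be small. Suppose $x$ satisfies the equations of control $0$ outside $W$, and a convex combination of the four equations at each node of $W$. Then $g_s(x)<0$ at all interior nodes for $s\neq0$. The vector $f:=\varphi+F_0(x)$ is $O(1)$, and, in $W$,
\begin{gather}
g_\pm(x)=-G+O(d),\qquad g_*(x)=-G-\Delta w(\bar S)+O(d),\label{Gains}\\
\Phi(x)_i=r_f(S_i-\bar S)+\kappa_R\sum_{j>i}hf_j-\kappa_L\sum_{j<i}hf_j+O(d^2+h).\label{Flux}
\end{gather}
Moreover, $x^*=x_\rho$ is the solution of $F_0(x)=0$.
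\end{la}
\begin{proof}
Let $y:=x-w=\Gamma f$. The vector $f$ is supported in $W$, so Lemma \ref{Green} gives $\|y\|+\|Dy\|\leq Cd\|f\|$. In each row, $F_0(x)$ is a convex combination of gains, so $\|f\|\leq C(1+\|y\|+\|Dy\|)$. For small $d$, we obtain $f=O(1)$ and $\|y\|+\|Dy\|=O(d)$. The claims on the gains follow, and \eqref{Flux} follows from Lemma \ref{Green}. In particular, the solution of $F_0(x)=0$ has $F_s(x)\geq0$ for all $s$.
\end{proof}

\begin{theorem}\label{Model}
There is a constant $C$ with the following property. For every integer $M\geq C$ and every grid with $h\leq1/(CM^5)$, there is a piecewise quadratic payoff \eqref{Payoff}, with jumps and with $0<P\leq C$, such that, for $x^0=P$ and all $\rho\geq CM^4$,
\begin{itemize}
\item[(i)] the penalty iteration takes more than $M$ steps, and $\|x^*-x^t\|\geq1/(CM^2)$ for $1\leq t\leq M/2$;
\item[(ii)] policy iteration takes at most two steps, and the completed iteration at most $C$.
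\end{itemize}
\end{theorem}
\begin{proof}
\emph{The payoff.} Let $\varepsilon:=c_1M^{-4}$, with a small constant $c_1$ chosen below. Define
\[
\zeta_t:=\varepsilon\sum_{l=1}^t(-1)^l(2M-l),\qquad\theta_l:=-\zeta_{l-1}+(-1)^l\varepsilon/2.
\]
We have $(-1)^t(\zeta_t-\zeta_{t'})\geq\varepsilon$ for $0\leq t<t'\leq M$. Therefore,
\begin{equation}\label{Spiral}
(-1)^t(\theta_l+\zeta_t)\ \begin{cases}\geq\varepsilon/2&\text{if $t+2\leq l\leq M$,}\\=-\varepsilon/2&\text{if $l=t+1$.}\end{cases}
\end{equation}
Starting at $\bar S$, place intervals $J_1,\ldots,J_M$ in the order $J_1<J_3<\cdots<J_4<J_2$. Give $J_l$ the length $(2M-l)\varepsilon/(G\kappa_L)$ for odd $l$ and $(2M-l)\varepsilon/(G\kappa_R)$ for even $l$. Leave a gap $M^2\varepsilon$ between the two innermost intervals and gaps $M\varepsilon$ between all other neighbours. Let $\mathcal{I}$ be the convex hull of the intervals.

Let $\Theta$ be continuous on $\mathcal{I}$, equal to $\theta_l$ on $J_l$ and linear in the gaps. Then $|\Theta'|=O(1/M)\leq r_f$. Put $f^\circ:=(r_f-\Theta')/(\kappa_L+\kappa_R)\geq0$ on $\mathcal{I}$, and zero elsewhere. The two sides of
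\begin{equation}\label{Target}
r_f(S-\bar S)+\kappa_R\int_S^{S_{max}}f^\circ-\kappa_L\int_0^Sf^\circ=\Theta(S),\qquad S\in\mathcal{I},
\end{equation}
then differ by a constant of size $O(M^2\varepsilon)$. We make \eqref{Target} exact by giving $f^\circ$ a bounded non-negative constant value on an interval of length $M^2\varepsilon$ adjoining $\mathcal{I}$, on the left or right according to the sign required. Choose $d=O(M^2\varepsilon)$ so that $W$ contains all these intervals with a margin $M^2\varepsilon$.

Now take $\varphi=f^\circ+G\mathbf{1}_{J_1\cup\cdots\cup J_M}$ in \eqref{Payoff}. Finally, on each $J_l$, with midpoint $\hat S_l$ and $P_l:=P(\hat S_l)$, replace $P$ by
\[
P_l\Big(1+\frac{(r_l+\Delta/2)(S-\hat S_l)^2}{\sigma^2\hat S_l^2}\Big).
\]
This changes $\varphi$ by $O(d)$. We call an interior node \emph{regular} if it lies more than $2h$ from all endpoints of the above intervals. Only $O(M)$ interior nodes are not regular, and they lie in $W$.

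\emph{The first step.} Around a regular node outside the $J_l$, we have $P=S+c'$ with $c'>0$. There, $F_s(P)=rc'+qS>0$, so $T^0_i=\emptyset$. At a regular node of $J_l$, we have $F_s(P)=(r-r_l-\Delta/2)P_l+O(d)$, so $T_i^0=\{-\}$.

\emph{The induction.} We claim that, for $0\leq t\leq M$, the regular nodes of $J_{t+1},\ldots,J_M$ have $T^t_i=\{-\}$ for even $t$ and $T^t_i=\{+\}$ for odd $t$, and that all other regular nodes have $T_i^t=\emptyset$. Assume this for some $t<M$. Lemma \ref{Apriori} applies to $x^{t+1}$. By \eqref{Rule} and \eqref{Gains}, its vector $f$ equals
\[
f^\circ+G\mathbf{1}_{J_1\cup\cdots\cup J_t}+O(d+1/\rho)
\]
at the regular nodes. By \eqref{Flux}, \eqref{Target} and the choice of the lengths,
\[
\Phi(x^{t+1})=\theta_l+\zeta_t+O(d^2+d/\rho+Mh)\qquad\text{on $J_l$, $l>t$.}
\]
Since $d^2=O(c_1\varepsilon)$, the error is below $\varepsilon/4$ if we choose first $c_1$ small and then $C$ large.

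Consider a regular node of $J_l$, $l>t$. Let $s\in\{+,-\}$ be its current control and $s'$ the other one. In \eqref{Rule}, we have $0<\bar g-g_s=O(1/\rho)<\varepsilon/4$. Hence neither $s$ nor $*$ belongs to $T_i^{t+1}$. Since $g_{s'}-g_s=(-1)^t\Phi(x^{t+1})$, \eqref{Spiral} shows that $s'\in T_i^{t+1}$ exactly if $l\geq t+2$. Empty sets stay empty, because the gains are negative. This proves the claim.

We have $x^*-x^t=-\Gamma F_0(x^t)$ and $F_0(x^t)\leq0$. Moreover, $F_0(x^t)\leq-G/2$ at the regular nodes of $J_t,\ldots,J_M$. By Lemma \ref{Green}, $\|x^*-x^t\|$ is at least a constant multiple of $(M-t+1)M\varepsilon$ for $1\leq t\leq M$. This gives (i).

\emph{The other iterations.} Outside $W$, policy iteration selects control $0$ at $x^0=P$. By Lemma \ref{Apriori}, it then selects control $0$ everywhere, so $x^2=x^*$. For the completed iteration, the sets outside $W$ stay empty, and \eqref{Gains} holds for all $t\geq1$. If $\bar g<0$ in some row, the next set contains $0$, and its at most three other members have $|g_s|<|\bar g|$. The next value of $|\bar g|$ is thus at most $\frac34|\bar g|+O(d)$. After boundedly many steps, $|\bar g|<G/2$ in all rows, and the following iterate is $x^*$.
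\end{proof}

\section{The Sharp Dependence on the Penalty Parameter}\label{S4}

With variable coefficients, we can prescribe the iterates exactly. In this section, all constants are absolute, and $a\asymp b$ means that $a/b$ lies between two positive constants.

\begin{theorem}\label{Sharp}
There are $c,C>0$ such that the following holds whenever $k\in(0,1]$ and $M$ is an integer with
\[
2\leq M\leq c\min\{\rho k,\sqrt k/h\}.
\]
There is a one-factor system with three controls, $V=0$, $|f_s|\leq1$ and $x_\rho=x^*$, for which, from $x^0=0$, policy iteration terminates after one step and the penalty iteration after exactly $M$ steps. The penalty iterates satisfy $0\leq x^t\leq x^*$ and
\[
\|x^*-x^t\|\geq(1-Ct/M)\|x^*\|.
\]
\end{theorem}
\begin{proof}
The controls are $s_0=0$, $+$ and $-$. Take $A_0:=(1+k)I-kD^2$. Define $\nu>0$ by $2\cosh(\nu h)-2=h^2(1+1/k)$, so that $\nu\asymp k^{-1/2}$. The grid functions
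\[
u_i:=\frac{\sinh(\nu(1-ih))}{\sinh(\nu/2)},\qquad v_i:=\frac{\sinh(\nu ih)}{\sinh(\nu/2)}
\]
solve the homogeneous difference equation, and
\begin{equation}\label{G0}
(A_0^{-1})_{ij}=\kappa\,v_{\min\{i,j\}}u_{\max\{i,j\}},\qquad\kappa=\frac{h^2\sinh^2(\nu/2)}{k\sinh(\nu h)\sinh\nu}\asymp\frac{h}{\sqrt k}.
\end{equation}
In the window $|ih-\frac12|\leq\sqrt k/4$, we have $u,v\asymp1$ and $Dv,-Du\asymp k^{-1/2}$. Within it, choose disjoint blocks $J_1<J_3<\cdots<J_4<J_2$ of $p:=\lfloor\sqrt k/(4hM)\rfloor$ nodes each, $M$ blocks in all. Then $\kappa p\asymp1/M$.

\emph{The intended iterates.} Let $q:=1-1/M$, $E_+:=u+qv$ and $E_-:=qu+v$. Write $s(t)=+$ for even $t$ and $s(t)=-$ for odd $t$, and put $w^t:=q^tE_{s(t)}$. Then $w^{l-1}-w^l$ equals $q^{l-1}(1-q^2)u$ for odd $l$ and $q^{l-1}(1-q^2)v$ for even $l$. For $j\in J_l$, set
\[
\beta_j:=\frac{q^{l-1}(1-q^2)}{\kappa p\,v_j}\quad(l\text{ odd}),\qquad\beta_j:=\frac{q^{l-1}(1-q^2)}{\kappa p\,u_j}\quad(l\text{ even}),
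\]
so that $\beta_j\asymp1$. Set $\beta_j:=0$ outside the blocks, and define
\[
y^t:=A_0^{-1}(\beta\mathbf{1}_{J_1\cup\cdots\cup J_t}),\qquad0\leq t\leq M.
\]
By \eqref{G0},
\begin{equation}\label{Inner}
w^0-y^t=w^t\quad\text{at the nodes of $J_{t+1},\ldots,J_M$ and their neighbours.}
\end{equation}
Also by \eqref{G0}, $\|y^t\|\asymp t/M$ for $t\geq1$, and $Dy^t=O(k^{-1/2})$ in the window.

\emph{The system.} In the window,
\[
E_+DE_--E_-DE_+=(1-q^2)(uDv-vDu)\asymp k^{-1/2}/M.
\]
Hence there is a unique linear combination $\ell_\pm(x)_i$ of $x_i$ and $(Dx)_i$ with $\ell_\pm(E_\pm)_i=0$ and $\ell_\pm(E_\mp)_i=1$. Its two coefficients are $O(M)$ and $O(M\sqrt k)$, respectively. Let $F_0(x):=A_0x-\beta$. Put $F_\pm:=F_0$ outside the blocks, and
\begin{equation}\label{Rows}
F_\pm(x)_i:=F_0(x)_i+\frac{\beta_i}{\rho}\Big(1+\rho-q^{3/2-l}\,\ell_\pm(w^0-x)_i\Big),\qquad i\in J_l.
\end{equation}
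The resulting coefficients $\mu_{\pm,i}$ and $r_{\pm,i}-1$ are $O(M/(\rho k))$. For small $c$, this is therefore a one-factor system. The vectors $b_s$ are $O(1)$. Multiplying all of them by a small multiple of $k$ gives $|f_s|\leq1$ and merely rescales the iterates, so we omit this factor.

\emph{The iteration.} At $x=y^t$, the bracket in \eqref{Rows} is $1+\rho-O(M)>0$. Thus $F_\pm(y^t)>F_0(y^t)$ on all blocks. It follows that $y^M=x^*=x_\rho$ and that policy iteration reaches it in one step from $y^0=0$. It also follows that no constraint is violated at $y^t$ outside $J_{t+1},\ldots,J_M$.

For $i\in J_l$ with $l>t$, \eqref{Inner} gives
\[
F_0(y^t)_i=-\beta_i,\qquad F_{s(t)}(y^t)_i=\frac{\beta_i}{\rho},\qquad F_{s(t+1)}(y^t)_i=\frac{\beta_i}{\rho}\big(1-q^{t+3/2-l}\big).
\]
So, if $x^t=y^t$, then $T^t_i=\{s(t+1)\}$ on the blocks with $l\geq t+2$, and $T_i^t=\emptyset$ elsewhere. The first two identities, taken at $t+1$, show that $y^{t+1}$ solves the resulting linear system. Hence $x^t=y^t$ for all $t\leq M$. The error bound follows from $\|y^t\|\asymp t/M$.
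\end{proof}

\begin{cor}\label{Theta}
Fix $k\in(0,1]$. Over all three-control one-factor systems, grids and starting values, the largest number of penalty iterations needed to reach $\|e^t\|\leq\|e^1\|/2$ is $\Theta(\rho)$ as $\rho\to\infty$. For the completed iteration and for policy iteration, it is bounded by an absolute constant.
\end{cor}
\begin{proof}
Combine Theorem \ref{Rate} with Theorem \ref{Sharp} for $h\leq1/(\rho\sqrt k)$.
\end{proof}

\section{Exponential Separation of the Two Methods}\label{S5}

We now construct a binary counter. Fix $\gamma\in(0,1)$, let $\delta:=\min\{\gamma/7,1/64\}$, and let $\Lambda$ be sufficiently large in terms of $\delta$ alone. Let $N=6n$.

\subsection{The Construction}
For $1\leq l\leq n$, \emph{level} $l$ consists of the five nodes $6l-5,\ldots,6l-1$. Its second node $p_l:=6l-4$ is its \emph{trigger}. The other four nodes are \emph{guarded} if $l\geq2$. The nodes $6l$ belong to no level.

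Let $H$ be the adjacency matrix of the path on $N$ nodes, and let $B:=I-\delta H$. We use the variables
\[
u_i:=(-1)^i\big((I-2\delta H)x\big)_i.
\]
With $\tau:=2\delta^2/(2+\delta)$ and $a:=\delta\tau/2$, define on level $l$
\[
\hat u:=-\Lambda^l(0,\tau,\delta,1,0),\qquad\hat g:=\Lambda^l(-2a,\,a,\,-2a,\,\delta^2-1,\,-\delta).
\]
Let $\hat u^{(l)}$ equal $\hat u$ on level $l$ and zero elsewhere. A direct calculation shows that $(-1)^i(B\hat u^{(l)})_i$ equals $\hat g_i$ on level $l$ and vanishes elsewhere.

For a node $i$ of level $l$, put
\begin{align*}
\phi_i(u)&:=\hat g_i-\delta(u_i-\hat u_i)-\Lambda^{-l}\mathbf{1}_{\{i=6l-5\}}=:-\beta_i-\delta u_i,\\
\chi_i(u)&:=u_i-\hat u_i-3\Lambda^{-l}.
\end{align*}
We have $|\hat g_i|\geq a\Lambda^l$, $a\Lambda^l\leq\beta_i\leq2\Lambda^l$ and $\beta_{p_l}=a\Lambda^l$. With $\omega:=\Lambda^{-2n-2}$, let $g_\pm:=\phi\pm\omega\chi$ at guarded nodes, $g_\pm:=\phi$ at the other nodes of the levels, and $g_\pm:=0$ at the nodes $6l$. The three controls are
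\begin{equation}\label{Counter}
F_0(x)_i:=(-1)^i(Bu)_i,\qquad F_\pm:=F_0-g_\pm.
\end{equation}
Since $g_\pm(0)\leq0$, we have $x^*=0$, and also $x_\rho=0$ if $s_0=0$.

The matrices in \eqref{Counter} are $(I+\delta H+E_s)(I-2\delta H)$, with $E_s$ diagonal and $\|E_s\|\leq2\delta$. They are pentadiagonal, lie within $5\delta$ of $I$, and have non-positive off-diagonal entries and diagonal entries at most $1+2\delta$. Dividing all equations by $1+2\delta$ affects none of the iterations and makes the system $7\delta$-discounted, and hence $\gamma$-discounted.

For a set $Y$ of nodes in the levels, let $u^Y$ solve
\[
(-1)^i(Bu)_i=\phi_i(u)\quad(i\in Y),\qquad(Bu)_i=0\quad(i\notin Y).
\]
For $Z\subset\{1,\ldots,n\}$, let $Y(Z)$ be the union of the levels in $Z$. If $Z\neq\emptyset$, write $j:=\min Z$ and $Y'(Z):=Y(Z\setminus\{j\})\cup\{p_j\}$.

\begin{la}\label{Signs}
Let $Z\neq\emptyset$. The following signs hold, with $|\phi_i|\geq1$ and $|\chi_i|\geq\Lambda^{-n}$ wherever a sign is asserted.
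\begin{itemize}
\item[(i)] At $u^{Y(Z)}$, $\phi$ is positive at the triggers of the levels in $Z$ and negative at all other nodes of the levels. Further, $\chi$ is negative on level $j$ and positive on the other levels in $Z$.
\item[(ii)] At $u^{Y'(Z)}$, $\phi$ is positive at the triggers of the levels in $Z\setminus\{j\}$ and on all levels $l<j$, and negative at all other nodes of the levels. Further, $\chi$ is negative on the levels in $Z\setminus\{j\}$ and on all levels $l<j$.
\end{itemize}
\end{la}
\begin{proof}
The system for $u^Y$ has the symmetric matrix $B+\delta\operatorname{diag}((-1)^i\mathbf{1}_Y(i))$. Its inverse $\Gamma$ is non-negative, with $\|\Gamma\|\leq2$. The equations for the columns of $\Gamma$ give
\begin{equation}\label{Harnack}
\Gamma_{ii}\geq\tfrac12,\qquad\Gamma_{i,i'}\geq\tfrac\delta2\,\Gamma_{i,i'\pm1}.
\end{equation}

(i) We have $u^{Y(Z)}=\sum_{l\in Z}\hat u^{(l)}+y$, where $y=\sum_{l\in Z}\Lambda^{-l}\Gamma_{\cdot,6l-5}$. Thus $0\leq y\leq2\Lambda^{-j}$. Consequently, $\phi$ has the sign of $\hat g$ on the levels in $Z$ and is at most $-\beta$ on the others. On the levels in $Z$, we have $\chi=y-3\Lambda^{-l}$, which is at most $-\Lambda^{-j}$ for $l=j$. On a level $l>j$, \eqref{Harnack} gives
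\[
y\geq\tfrac12(\delta/2)^{6(l-j)+4}\Lambda^{-j}\geq4\Lambda^{-l}.
\]

(ii) Here, $u^{Y'(Z)}=\sum_{l\in Z\setminus\{j\}}\hat u^{(l)}+y$, where
\[
y=-a\Lambda^j\Gamma_{\cdot,p_j}+\sum_{l\in Z\setminus\{j\}}\Lambda^{-l}\Gamma_{\cdot,6l-5}.
\]
By \eqref{Harnack}, the last sum is at most $\Gamma_{\cdot,p_j}\sum_{l>j}\Lambda^{-l}(2/\delta)^{6(l-j)}\leq\Gamma_{\cdot,p_j}$. Therefore,
\[
-2a\Lambda^j\leq y\leq-\tfrac12a\Lambda^j\Gamma_{\cdot,p_j}<0.
\]
As $\delta|y|\leq a\Lambda^j/32$, $\phi$ has the sign of $\hat g$ on the levels in $Z\setminus\{j\}$, where also $\chi\leq-3\Lambda^{-l}$. For the same reason, $\phi$ is negative on the other levels $l\geq j$. On a level $l<j$, we have $u=y$ and
\[
\delta|y|\geq\tfrac14\delta a\Lambda^j(\delta/2)^{6(j-l)+1}\geq3\Lambda^l.
\]
Hence $\phi\geq\Lambda^l$ and $\chi\leq-\Lambda^l$ there.
\end{proof}

As the starting value $x^0$, we take the vector for which $(Bu)_i=0$ for $i<N$ and $(Bu)_N=-\Lambda^{n+1}$. As in the last step of the proof, it has $\phi\geq\Lambda^l$ and $\chi\leq-\Lambda^l$ on every level $l$.

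\subsection{The Number of Iterations}

\begin{theorem}\label{Exp}
Let $\rho\geq\Lambda^{5n+5}$, and start all iterations from $x^0$.
\begin{itemize}
\item[(a)] On the $\gamma$-discounted system \eqref{Counter} with $s_0=0$, the penalty iteration terminates after exactly $2^{n+1}-1$ steps, and $\|e^t\|\geq\|e^1\|/2$ for $1\leq t<2^n$. Policy iteration and the completed iteration take $O(N)$ steps.
\item[(b)] Replace $F_0$ by $\eta F_0$, where $\eta:=\Lambda^{-4n-4}$, and keep $F_\pm$ unchanged. Then policy iteration terminates after exactly $2^{n+1}-1$ steps, and the penalty iteration with base control $s_0=-$ takes at most $2N$ steps.
\end{itemize}
\end{theorem}
\begin{proof}
(a) The $O(N)$ bounds are \cite[Theorem 3]{Scherrer} and Theorem \ref{Term}. We turn to the penalty iteration. At the nodes $6l$, every set $T_i$ gives the same equation, so we ignore them.

Consider an iterate produced by sets $T_i$, and let $Y:=\{i:T_i\neq\emptyset\}$. On $Y$, the quantity $\bar g$ in \eqref{Rule} differs from $\phi$ by $O((\omega+1/\rho)(\Lambda^n+\|u\|))$. Since $\|\Gamma\|\leq2$ and $\|u^Y\|\leq4\Lambda^n$, we obtain $\|u-u^Y\|\leq\Lambda^{-n-1}$. The signs in Lemma \ref{Signs} therefore hold at the actual iterate, and both $g_\pm$ have the sign of $\phi$. At guarded nodes where the sign of $\chi$ is asserted,
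\begin{equation}\label{Margin}
|g_+-g_-|\geq\Lambda^{-3n-2}>2\eta\max|g_\pm|\geq\frac2\rho\max|g_\pm|.
\end{equation}
By \eqref{Rule}, the set $T$ of a node is thus updated as follows.
\begin{itemize}
\item[(R1)] If $\phi>0$, the new set is non-empty. If, in addition, the node is guarded, $T=\emptyset$ and $\chi<0$, the new set is not $\{+\}$.
\item[(R2)] If $\phi<0$, and either $T=\emptyset$ or the node is not guarded, the new set is empty.
\item[(R3)] If $\phi<0$ at a guarded node with $T\neq\emptyset$, let $s$ be the sign of $\chi$. The new set is empty if $T=\{s\}$, and it is $\{s\}$ otherwise.
\end{itemize}
Indeed, for positive gains, $\bar g$ is less than the larger gain, and an empty set becomes $\{+,-\}$. For negative gains and $T\neq\emptyset$, $\bar g$ exceeds the mean of the gains in $T$ by a positive amount less than $\max|g_\pm|/\rho$. Together with \eqref{Margin}, this gives (R2) and (R3).

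We say that an iterate is in \emph{state $Z$} if $Y=Y(Z)$, no guarded node has $T=\{+\}$, and the guarded nodes of level $j=\min Z$ (if any) have $T=\{-\}$. Since $F_0(x^0)$ vanishes on the levels, (R1) applies to $x^0$ with $T=\emptyset$. So $x^1$ is in state $\{1,\ldots,n\}$.

Suppose $x^t$ is in state $Z\neq\emptyset$. By Lemma \ref{Signs}(i), the four nodes of level $j$ other than the trigger receive the empty set, and the guarded nodes of the other levels in $Z$ receive $\{+\}$. No other node enters or leaves $Y$. Hence $x^{t+1}$ has $Y=Y'(Z)$.

By Lemma \ref{Signs}(ii), the trigger $p_j$ now leaves $Y$, all levels $l<j$ enter it, and the guarded nodes of the levels in $Z\setminus\{j\}$ receive $\{-\}$. If $j>1$, the lowest level in $Y$ becomes level $1$, which has no guarded nodes. In either case, $x^{t+2}$ is in state
\[
(Z\setminus\{j\})\cup\{1,\ldots,j-1\}.
\]
Thus two steps lower $\sum_{l\in Z}2^{l-1}$ by exactly one. The state $\emptyset$, which is the solution, is first reached at $t=2^{n+1}-1$.

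For $1\leq t<2^n$, level $n$ is contained in $Y$, so $\|u\|\geq\Lambda^n-2$. For $t=1$, we also have $\|u\|\leq\Lambda^n+2$. The error bound follows from $(1-4\delta)\|x\|\leq\|u\|\leq(1+4\delta)\|x\|$.\medskip

(b) We keep the notation $F_0$ for the unscaled row. For policy iteration, identify the controls $0$ and $\pm$ with the sets $\emptyset$ and $\{\pm\}$. Then $F_0=\bar g$, where now $\bar g=0$ or $\bar g=g_\pm$, respectively. The next control minimises among $\eta\bar g$, $\bar g-g_+$ and $\bar g-g_-$. The estimate of $u-u^Y$ and \eqref{Margin} remain valid, and they again give (R1)--(R3). So the count in (a) applies.

For the penalty iteration with $s_0=-$, we have $T\subset\{0,+\}$ and
\[
F_0=\bar g:=\frac{g_-+\rho g_+\mathbf{1}_{\{+\in T\}}}{1+\rho\eta\mathbf{1}_{\{0\in T\}}+\rho\mathbf{1}_{\{+\in T\}}}.
\]
The next set contains $0$ if and only if $\bar g<0$, and it contains $+$ if and only if $\bar g<g_+$. Call a node \emph{settled} if $T=\{0\}$. At every node of a level,
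\[
|g_\pm+\beta_i|\leq2\delta\|u\|+\beta_i/4.
\]
Let $\bar\beta$ be one of the values $\beta_i$, and suppose that all nodes with $\beta_i>\bar\beta$ are settled. As $\rho\eta\geq\Lambda^{n+1}$, we have $|\bar g|\leq\frac54\bar\beta+2\delta\|u\|$ in all rows. With $\|B^{-1}\|\leq2$, this gives $\|u\|\leq3\bar\beta$.

Every node with $\beta_i\geq\bar\beta$ therefore has $-\frac32\beta_i\leq g_\pm\leq-\frac12\beta_i$, and its next set contains $0$. If already $0\in T$, then $\bar g-g_+$ has the sign of $g_--(1+\rho\eta)g_+>0$, so the next set is $\{0\}$. Thus the hypothesis persists, and the nodes with $\beta_i=\bar\beta$ are settled two steps later.

The hypothesis is void for the largest $\bar\beta$, and there are at most $5n$ values. After $10n+1\leq2N$ steps, the linear system no longer changes, which means that the iterate is $x_\rho$.
\end{proof}

\begin{remark}
The behaviour in (a) cannot be avoided by a good choice of $s_0$. Take the block-diagonal sum of three copies of \eqref{Counter}, with cyclically permuted control labels. This system has size $18n$ and is still pentadiagonal and $\gamma$-discounted. For every $s_0$ and $\rho\geq\Lambda^{5n+5}$, the penalty iteration started from three copies of $x^0$ takes at least $2^{n+1}-1$ steps.
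\end{remark}

\section{Conclusion}

Neither the penalty iteration nor policy iteration is faster in general, since each can take exponentially many steps on a problem which the other solves in linearly many. The two failures are of different kinds. Policy iteration takes $O(N)$ steps at any fixed discount factor and number of controls. With three controls and large $\rho$, the penalty iteration can be exponential for matrices arbitrarily close to the identity. On three-control one-factor systems with a fixed time step, it needs $\Theta(\rho)$ steps in the worst case to halve the error, and its step count is unbounded even in the constant-coefficient funding model.

These are worst-case statements. The data are tuned to keep two controls nearly tied, so they do not contradict the experiments in \cite{WR}, and we do not claim that the exponents in Theorem \ref{Model} are optimal. The safeguard, however, is inexpensive. Including the base control in the penalty sum changes neither the penalised solution nor the stencil. On both classes of Definition \ref{Classes}, it yields a convergence rate independent of $\rho$ and $N$.

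\end{document}
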